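# On the Exact Almost-Sure Gain from Sample Queries in Multicategory Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a learner that knows the *a priori* probabilities of $M$ pattern classes and chooses the class from which each example is drawn. Ratsaby [2003] proposed tuning the subsample proportions to the complexities of the classes, with an almost-sure loss bound of order $\sqrt{\ln n/n}$. We ask how far such a guarantee can be improved. We assume that the feature space is countable, that the infimal loss over some finite-VC member of the structure is zero, and that classifiers may be randomized.

The best possible value of $\limsup nL/\ln\ln n$ is then given by a covering linear program, maximized over the patterns of label ambiguity that no finite sample removes. One on-line algorithm achieves this value or less on every such distribution. No learner achieves a smaller constant throughout any total-variation neighborhood.

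For unions of intervals, the value is the minimum weight of a fractional vertex cover of the graph of adjacent classes, and queries can gain a factor $M/2$ over passive sampling. For nearest-neighbor classifiers in dimension at least two, the value is $1$ and queries gain nothing. There, all fixed proportions other than the priors are strictly worse than passive sampling, in the same locally worst-case sense.

*Key words:* Multicategory classification, Sample queries, Lower bounds, Law of the iterated logarithm, Fractional vertex cover

## 1 Statement of the Problem

There are $M\ge2$ pattern classes with known probabilities $p_i>0$ and unknown conditional distributions $P=(P_1,\dots,P_M)$ on a countable set $X$, for instance $\mathbb Q^d$. An *example* is a pair $(x,i)\in X\times[M]$, and a *sample* is a finite set of examples. The support of $P$ is $\Sigma(P)=\{(x,i):P_i(x)>0\}$.

A *randomized classifier* $\varphi$ gives label $i$ to $x$ with probability $\varphi_i(x)$. Its loss is
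$$L(\varphi)=\sum_{i=1}^M p_i\sum_xP_i(x)\bigl(1-\varphi_i(x)\bigr).$$
Ordinary classifiers $c:X\to[M]$ are a special case.

At each time $n$, a *learner* chooses a class $i$, using the past and its own randomness. It receives an independent draw from $P_i$ and outputs a randomized classifier $\varphi^{(n)}$. Let $m_i(n)$ be the number of draws from class $i$ up to time $n$. The learner is *passive* if it draws the classes independently from $p$. We study
$$\mathcal R=\limsup_{n\to\infty}\frac{n\,L(\varphi^{(n)})}{\ln\ln n}.$$

A *structure* is a collection of families $\mathcal G_k$ of ordinary classifiers, indexed by positive integer vectors $k=(k_1,\dots,k_M)$. We require that each family $\{c^{-1}(i):c\in\mathcal G_k\}$ have finite VC dimension, and write $V(k)$ for the sum of these $M$ dimensions. This includes the structures of well-defined classifiers in Ratsaby [2003]. A sample is *$k$-consistent* if some $c\in\mathcal G_k$ agrees with it. A family of samples is *hereditary* if it is closed under taking subsets.

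## 2 Almost-Sure Rates of Learning from Examples

Ratsaby [2003], following the nearest-neighbor experiments of Ratsaby [1998], interleaves structural risk minimization with querying. For zero Bayes loss, his bound is that almost surely the loss is eventually at most
$$const\sum_ip_i\sqrt{k_i^*\ln m_i/m_i},$$
where $k^*$ is the complexity of the Bayes classifier. His algorithm is designed to track the minimizer of this expression, whose limiting proportions are
$$a_i\propto p_i^{2/3}(k_i^*)^{1/3}.\tag{1}$$
The same sampling model was later studied as active class selection by Lomasky et al. [2007]. Bunse et al. [2020] argue from a different upper bound that the natural proportions are preferable for large samples.

For passive learning, the optimal PAC bound (Hanneke [2016], Aden-Ali et al. [2023], Rawal & Zhivotovskiy [2026]) and the Borel–Cantelli lemma give a loss of $O(\ln\ln n/n)$, with a large or unspecified constant. The iterated logarithm is the one that governs the minimum of uniform variables (Robbins & Siegmund [1972]). For a fixed distribution, the order of the expected loss is studied by Antos & Lugosi [1998], Bousquet et al. [2021] and Kalavasis et al. [2022].

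A passive learner can simulate any querying learner with about $1/\min_ip_i$ times as many examples. Queries can therefore affect only the constant in this rate, which the results above leave undetermined.

**Question:** What is the smallest value of $\mathcal R$ that sample queries can guarantee, and which proportions attain it?

We answer this for every structure, under the assumptions stated in the abstract. Several ingredients come from earlier work:

- Ordinal ranks and lower bounds along random branches are adapted from Bousquet et al. [2021].
- The sets $U_i$ below are label-specific forms of the stars of Hanneke & Yang [2015]. Trees of stars appear in Hanneke et al. [2024].
- Aggregating leave-one-out rules over time, with one backward and one forward martingale, is the method of Aden-Ali et al. [2023].

Our contribution is the covering program, a query rule that attains its value, and the matching lower bound.

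## 3 How Much Querying Can Improve the Accuracy

### 3.1 Motivation

The following heuristic explains the definitions. Suppose the data leave a set $A$ of labels possible at a point $x$. A class-$i$ mass of about $\ln\ln n/m_i$ is missed with probability about $1/\ln n$. Over geometrically spaced times, such misses happen infinitely often. Each costs $p_i(1-\varphi_i(x))\ln\ln n/m_i$.

To keep the loss below $s\ln\ln n/n$, the learner therefore needs
$$\varphi_i(x)\ge1-v_i\quad(i\in A),\qquad\text{where } v_i=\frac{s\,m_i}{p_in}.$$
This is possible only if $\sum_{i\in A}(1-v_i)_+\le1$. Note that $\sum_ip_iv_i=s$.

Sometimes the missed mass of class $i$ could lie at any of very many points that otherwise belong to other classes. Hedging at all of them is too costly, and the learner needs $v_i\ge1$.

### 3.2 Patterns of Ambiguity for Multi-Category Classifiers

**Assumption 1** *For some $k$, $\inf_{c\in\mathcal G_k}L(c)=0$.*

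We call such a $P$ *admissible*. Equivalently, for some $k$, every finite subset of $\Sigma(P)$ is $k$-consistent. Order the vectors by $\|k\|_\infty$, then by $\|k\|_1$, then lexicographically. Let $k^*=k^*(P)$ be the first vector with this property. The learner does not know $k^*$.

**Definition 1** (Patterns and covers) *A* pattern *is a pair $C=(\Lambda,\mathcal A)$, where $\Lambda\subseteq[M]$ and $\mathcal A$ is a family of subsets of $[M]$, each of size at least two. A* cover *of $C$ is a vector $v\in[0,\infty)^M$ with*
$$v_i\ge1\quad(i\in\Lambda),\qquad\sum_{i\in A}(1-v_i)_+\le1\quad(A\in\mathcal A).$$
*For a positive probability vector $a$, put*
$$\tau(C)=\min\Bigl\{\sum_ip_iv_i: v\text{ covers }C\Bigr\},\qquad \tau_a(C)=\min\{s\ge0:(sa_i/p_i)_i\text{ covers }C\}.$$

The set of covers is closed, and increasing a coordinate of a cover gives a cover.

**Definition 2** (Probes) *A* probe *of type $C$ and width $N$ consists of a point $x_A$ for each $A\in\mathcal A$ and, for each $i\in\Lambda$, a set $U_i$ of $N$ examples whose labels differ from $i$. Its* base *is $B=\bigcup_iU_i$. Its* completions *are the following samples:*

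- *$B$ itself;*
- *$B\cup\{(x_A,i)\}$, for $i\in A\in\mathcal A$;*
- *$(B\setminus\{(x,y)\})\cup\{(x,i)\}$, for $i\in\Lambda$ and $(x,y)\in U_i$.*

Fix $C$ and $k$. For a family $\mathcal F$ of samples, let $\mathcal F'$ consist of those $T\in\mathcal F$ such that, for every $N$, some probe of type $C$ and width $N$ has $T\cup Q\in\mathcal F$ for all its completions $Q$.

Let $\mathcal F_C^0$ be the family of $k$-consistent samples. Put $\mathcal F_C^{\alpha+1}=(\mathcal F_C^\alpha)'$, and take intersections at limit ordinals. These families are hereditary and decreasing, so they stabilize at a *kernel* $\mathcal K(C,k)$ with $\mathcal K'=\mathcal K$. The operation $\mathcal F\mapsto\mathcal F'$ is monotone, so the kernel contains every $\mathcal F\subseteq\mathcal F_C^0$ with $\mathcal F'=\mathcal F$.

**Definition 3** (Persistence) *A pattern $C$ is* persistent *for $P$ if every finite subset of $\Sigma(P)$ belongs to $\mathcal K(C,k^*)$. Let $\tau(P)$ and $\tau_a(P)$ be the maxima of $\tau(C)$ and $\tau_a(C)$ over the persistent patterns.*

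Informally, a pattern is persistent if it can recur forever, however its earlier occurrences are resolved. The pattern $(\emptyset,\emptyset)$ is always persistent.

A *model* is a triple $(k,\mathcal S,N)$, where $\mathcal S$ is a hereditary family of $k$-consistent samples and $N\ge1$. The first lemma says that a learner can eventually exclude all patterns that are not persistent.

**Lemma 1** *There is a rule assigning a model to each finite sequence of examples with the following property. Along any infinite sequence whose set of terms is $\Sigma(P)$, with $P$ admissible, the model is eventually constant. Its final value satisfies:*

1. *every finite subset of $\Sigma(P)$ belongs to $\mathcal S$;*
2. *if all completions of some probe of type $C$ and width $N$ belong to $\mathcal S$, then $C$ is persistent for $P$.*

The proof is in Section A.

We use the following theorem of Haussler et al. [1994]. For a binary class of VC dimension $d$, there is a prediction rule, independent of the order of the data, that makes at most $d$ leave-one-out errors on every consistent sample.

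Apply it to each of the $M$ components of $\mathcal G_k$. Let $g_S(x)$ be the label of $x$ in $S$ if there is one. Otherwise let it be the unique class whose binary rule claims $x$, or class $1$ if there is no unique such class. Then $g$ makes at most $V(k)$ leave-one-out errors on every $k$-consistent sample.

Given a model and $S\in\mathcal S$, define the following.

- $A_S(x)=\{i:S\cup\{(x,i)\}\in\mathcal S\}$ is the set of possible labels of $x$.
- An example $e=(x,y)\in S$ is *$i$-critical* if $i\ne y$ and $i\in A_{S\setminus\{e\}}(x)$.
- $\Lambda(S)$ is the set of $i$ for which $S$ has at least $N$ $i$-critical examples.
- $C(S)$ is the pattern formed by $\Lambda(S)$ and all sets $A_S(x)$ of size at least two.
- An example $(x,y)$ *raises an alarm at $S$* if $y\in A_S(x)$ and either $g_S(x)\ne y$ or $A_S(x)\not\subseteq\Lambda(S)\cup\{y\}$.

No alarm is raised at a sample outside $\mathcal S$.

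For a cover $v$ of $C(S)$, let $\varphi^{S,v}$ give probability $(1-v_i)_+$ to each $i\in A_S(x)$ and add the remaining probability to $g_S(x)$.

**Lemma 2** *For any model, put $D=V(k)+MN$.*

1. *At most $D$ examples $e$ of a sample $S$ raise an alarm at $S\setminus\{e\}$. No example of $S$ raises an alarm at $S$.*
2. *If $S\cup\{e\}\in\mathcal S$ and $e$ raises no alarm at $S$, then every cover of $C(S)$ covers $C(S\cup\{e\})$.*
3. *For the final model of Lemma 1 and any finite $S\subseteq\Sigma(P)$, the pattern $C(S)$ is persistent, and each of its covers $v$ satisfies*
$$L(\varphi^{S,v})\le\sum_yp_yv_y\,P_y\{x:(x,y)\text{ raises an alarm at }S\}.\tag{2}$$

The proof is in Section B.

### 3.3 An On-Line Learning Algorithm

The algorithm has a *free* version and, for each positive probability vector $a$, a *fixed* version. In the free version put $a=p$.

**Learning Algorithm CQ (Covering with Queries)**

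**Let:** Epoch $j\ge3$ consist of the times $2^j<t\le2^{j+1}$. Put
$$u_j=\ln j,\qquad w_j=\lceil2^j/\sqrt{u_j}\rceil,\qquad l_j=\lceil2^j/u_j\rceil,\qquad J_j=\lceil(\ln u_j)^{1/4}\rceil.$$

**In epoch $j$, Do:**

1. Compute the model of Lemma 1 from all earlier examples. Keep it throughout the epoch.
2. For the first $w_j$ steps, the *warm-up*, draw the class from $a$.
3. Divide the remaining steps into *rounds* of length $l_j$. The last round may be shorter.
4. At the start of a round, let $S$ be the set of all examples seen. Choose a probability vector $b$ and the least $s\ge0$ such that $v=(sb_i/p_i)_i$ covers $C(S)$. The free version optimizes $b$, so that $s=\tau(C(S))$. The fixed version takes $b=a$, so that $s=\tau_a(C(S))$. The choice depends only on the pattern.
5. At each step $t$ of the round, record $\psi_t=\varphi^{S,v}$ for the current sample $S$. Then draw a class from $b$, query it, and add the example to $S$. Call the step *valid* if no earlier step of its round raised an alarm.

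**Output:** At time $n$ in epoch $j$, the average of $\psi_t$ over the valid steps $t\le n$ of epochs $j-J_j,\dots,j$.

Before epoch $3$, and in any round that starts with $S\notin\mathcal S$, classes are drawn from $a$. Any classifier left undefined is arbitrary. □

The fixed version has $m(n)/n\to a$ almost surely, and for $a=p$ it is passive. We now state the main results.

**Theorem 1** (Lower bound) *Fix a structure on a countable set, an admissible $P$, any learner, and $\rho>0$.*

1. *For every $0<s<\tau(P)$ there is an admissible $\tilde P$ under which $\mathcal R\ge s$ almost surely. It satisfies $k^*(\tilde P)=k^*(P)$ and $\tau(\tilde P)=\tau(P)$, and each $\tilde P_i$ is within total variation distance $\rho$ of $P_i$.*
2. *For each positive probability vector $a$, the same holds with $\tau_a$ in place of $\tau$, the conclusion being that $\mathcal R\ge s$ almost surely on the event $m(n)/n\to a$.*

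**Theorem 2** (Attainment) *For every structure on a countable set and every admissible $P$, the free version of CQ has $\mathcal R\le\tau(P)$ almost surely. The fixed version has $\mathcal R\le\tau_a(P)$ almost surely.*

The proofs are in Section C and rest on the two lemmas of Section 4.

**Remark 1** Passing from $P$ to a nearby $\tilde P$ is unavoidable, since a learner may be tailored to one distribution. The distribution $\tilde P$ does not depend on $n$. The lower bound also applies to learners that are told $k^*$.

**Remark 2** The passive constant is $\tau_p(P)$. It equals $1$ if some persistent pattern has $\Lambda\ne\emptyset$. Otherwise it equals $1-1/\omega$, where $\omega$ is the largest size of a set $A$ in a persistent pattern, and $\omega=1$ if there is no such set.

### 3.4 Two Structures

First let $X=\mathbb Q$, and let $\mathcal G_k$ consist of the classifiers whose $i$-th region is a union of at most $k_i$ intervals. For admissible $P$, read the labels of the support from left to right and merge repetitions. This gives a finite *word*. Let $\Gamma$ be the graph on $[M]$ joining letters that are adjacent in the word.

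**Corollary 1** *For unions of intervals and every admissible $P$,*
$$\tau(P)=\min\Bigl\{\sum_ip_iv_i: v\ge0,\ v_i+v_h\ge1\text{ for }\{i,h\}\in\Gamma\Bigr\},$$
$$\tau_a(P)=\max_{\{i,h\}\in\Gamma}\Bigl(\frac{a_i}{p_i}+\frac{a_h}{p_h}\Bigr)^{-1}.$$
*The passive constant is $1/2$. Queries improve on it if and only if some independent set of $\Gamma$ has larger prior probability than its set of neighbors.*

The proof is in Section D. With equal priors, the formulas give the following constants.

| Word | Optimal | Passive | Proportions (1) |
|---|---|---|---|
| $1,2,1,3,\dots,1,M,1$ | $1/M$ | $1/2$ | $\dfrac{M^{1/3}+M-1}{M(M^{1/3}+1)}\sim M^{-1/3}$ |
| $1,2$ repeated $K$ times, then $3,4$ | $1/2$ | $1/2$ | $(K^{1/3}+1)/4$ |

Thus tuning to complexity can miss a factor of order $M^{2/3}$. With four classes it can be arbitrarily worse than passive sampling.

Next let $X=\mathbb Q^d$, and let $\mathcal G_k$ consist of the nearest-neighbor classifiers with $k_i$ prototypes in $\mathbb R^d$ for class $i$. We allow only configurations in which no rational point is equidistant from two prototypes. These are dense among all configurations.

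**Corollary 2** *For nearest-neighbor classifiers with $d\ge2$ and every admissible $P$,*
$$\tau(P)=\tau_p(P)=1,\qquad\tau_a(P)=\max_i\frac{p_i}{a_i}.$$
*In particular, the proportions (1) have a strictly larger constant than passive sampling unless $k^*$ is proportional to $p$.*

The proof is in Section E.

**Remark 3** Sets $A$ of size greater than two are needed in general. On $\mathbb Q^2$, give label $1$ to the left of a vertical line, and split the right side into labels $2$ and $3$ by a horizontal line. Take both thresholds irrational.

The threshold pairs consistent with a sample are those in an open rectangle. A rational point inside it can take any of the three labels, so $(\emptyset,\{\{1,2,3\}\})$ is persistent. An example can be relabeled alone only if deleting it enlarges the rectangle, and at most four examples do so. Hence every persistent pattern has $\Lambda=\emptyset$. This gives $\tau_p=2/3$ and $\tau=1-\max_ip_i$.

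## 4 Technical Results

### 4.1 The number of alarms

Let $Y_j$ be the number of alarms in the rounds of epoch $j$. Let $\pi_t$ be the probability of an alarm at step $t$, conditional on the past. Let $W_j$ be the sum of $\pi_t$ over the rounds of epochs $j-J_j,\dots,j$. Put $r_j=\lceil u_j/\sqrt{\ln u_j}\rceil$.

**Lemma 3** *For admissible $P$ and either version of CQ, almost surely $Y_j<r_j$ for all large $j$, and $\limsup_jW_j/u_j\le1$.*

PROOF. Generate the class choices in epoch $j$ from independent uniform variables. Generate its examples from $M$ independent i.i.d. sequences, one per class. Condition on the earlier epochs and on these uniform variables. This fixes the model and the classes drawn in the warm-up.

Put $c=\min_ia_i/2$. Suppose that $D\le u_j^{1/8}$ and that each class is drawn at least $cw_j$ times in the warm-up. Both conditions hold almost surely for all large $j$. The second follows from the Chernoff bound and Borel–Cantelli. It implies that the whole support is eventually seen, so the first follows from Lemma 1.

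There are at most $u_j+1$ rounds. In each, $b$ takes one of at most $K_0$ values, where $K_0$ depends only on $M$. So the sequence of queried classes is one of at most $K_0^{u_j+1}$ fixed sequences. Alarms depend only on the model and the examples. We bound their number for each fixed sequence and then take a union bound.

For a fixed sequence, expose the examples backward in time. At step $t$, condition on the later examples and on the multiset of the epoch's examples up to $t$. This determines the sample after step $t$ and all later alarms. The example at step $t$ is uniform among at least $cw_j$ occurrences of its class.

By Lemma 2(1), a repeated example raises no alarm, and at most $D$ of the other occurrences do. The conditional probability of an alarm is therefore at most $D/(cw_j)$. Hence, for large $j$, the probability that $Y_j\ge r_j$ and both conditions hold is at most
$$K_0^{u_j+1}\binom{2^j}{r_j}\Bigl(\frac D{cw_j}\Bigr)^{r_j}\le K_0^{u_j+1}\Bigl(\frac{\mathrm e\,D\sqrt{u_j}}{c\,r_j}\Bigr)^{r_j}\le K_0^{u_j+1}u_j^{-r_j/4}\le j^{-2}.$$
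Borel–Cantelli gives the first assertion.

Let $Z_j=Y_{j-J_j}+\dots+Y_j$. Almost surely, $Z_j\le(J_j+1)r_j=o(u_j)$ for large $j$. For $\lambda>0$, a Bernoulli variable $I$ of mean $\pi$ satisfies $\mathrm E\exp(-\lambda I)\le\exp(-(1-\mathrm e^{-\lambda})\pi)$. Applying this forward in time gives
$$\mathrm E\exp\bigl((1-\mathrm e^{-\lambda})W_j-\lambda Z_j\bigr)\le1.$$
For $\beta>0$, the exponent therefore exceeds $(1+\beta)u_j$ with probability at most $j^{-1-\beta}$. Thus, almost surely,
$$\limsup_j\frac{W_j}{u_j}\le\frac{1+\beta}{1-\mathrm e^{-\lambda}}.$$
Let $\beta\to0$ and $\lambda\to\infty$ along sequences. □

### 4.2 A distribution on which a pattern recurs

**Lemma 4** *Let $C$ be persistent for an admissible $P$. Let $s>0$, $0<\rho<1$, and let $1/\gamma\ge2$ be an integer. Put $n_j=(j!)^2$ and $\varepsilon_j=s\ln j/n_j$. For every learner there is an admissible $\tilde P$ such that:*

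1. *$k^*(\tilde P)=k^*(P)$, and each $\tilde P_i$ is within total variation distance $\rho$ of $P_i$;*
2. *$C$ is persistent for $\tilde P$, and every pattern persistent for $\tilde P$ is persistent for $P$;*
3. *under $\tilde P$, almost surely for infinitely many $j$, either $L(\varphi^{(n_j)})\ge(1-o(1))\varepsilon_j$ or the vector $\bigl(sm_i(n_j)/(p_in_j)+\gamma\bigr)_i$ covers $C$.*

PROOF. Choose a finite $T\subseteq\Sigma(P)$ carrying at least $1-\rho/2$ of the mass of each $P_i$. Enlarge it so that it is inconsistent with every vector preceding $k^*$ and lies outside the kernel of every nonpersistent pattern. Let $\nu_i$ be $P_i$ conditioned on the class-$i$ points of $T$. Write $\mathcal K=\mathcal K(C,k^*)$.

*The random support.* Start from $T_{j_0-1}=T$, with $j_0$ large. Given $T_{j-1}\in\mathcal K$, select by a fixed rule a probe of type $C$ and width $N_j=4n_j$ all of whose completions $Q$ satisfy $T_{j-1}\cup Q\in\mathcal K$. Let $B_j$ be its base.

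Choose one of the following *scenarios* uniformly at random, where $\xi$ ranges over $\{\gamma,2\gamma,\dots,1-\gamma\}$.

- The null scenario: $Q_j=B_j$.
- $(A,i,\xi)$ with $i\in A\in\mathcal A$: obtain $Q_j$ from $B_j$ by adding the *planted* example $(x_A,i)$.
- $(i,\xi)$ with $i\in\Lambda$: choose $(x,y)\in U_i$ uniformly, and obtain $Q_j$ from $B_j$ by replacing it with the planted example $(x,i)$.

The number $K_1$ of scenarios does not depend on $j$. Put $T_j=T_{j-1}\cup Q_j\in\mathcal K$. Give the planted example the *weight* $\varepsilon_j/\xi$, and give each example of $B_j\cap Q_j$ the weight $\omega_j=2\varepsilon_j/(\gamma N_j)$.

*The distributions.* To draw from $\tilde P_i$, let each level $j$ independently do the following.

1. Propose each $(x,i)\in B_j$ with probability $\omega_j/p_i$, these outcomes being mutually exclusive, and otherwise propose nothing. Call the result the *raw proposal*.
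2. Cancel the proposal if it is not in $Q_j$.
3. If the planted example has label $i$, propose it instead with probability $\varepsilon_j/(p_i\xi)$, using an independent coin.

Return the proposal of the highest level that makes one. If there is none, draw from $\nu_i$.

Level $j$ makes a proposal with probability at most $\delta_j=(2M+1)\varepsilon_j/(\gamma\min_ip_i)$. Take $j_0$ so large that $\sum_{j\ge j_0}\delta_j\le\rho/2$. Then $\tilde P_i$ is well defined and is within $\rho$ of $P_i$. The support of $\tilde P$ is $\bigcup_jT_j$. Since it contains $T$ and each $T_j$ lies in $\mathcal K$, assertions 1 and 2 hold for every choice of scenarios. Each $(x,i)\in Q_j$ has $p_i\tilde P_i(x)$ at least $1-\sum_{h\ge j}\delta_h$ times its weight.

*One level.* Prepare an infinite list of draws for each class, which the learner reads in order. The *level-$j$ run* is the run of length $n_j$ obtained by ignoring all levels above $j$. In this run, let $v_i$ be the least multiple of $\gamma$ strictly greater than $sm_i/(p_in_j)$. Let $E_j$ be the event that either $v$ covers $C$, or the output has weighted loss at least $\varepsilon_j$ on $Q_j$.

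Let $\mathcal H_j$ be generated by the learner's randomness, the draws from the $\nu_i$, and all variables of levels at most $j$. Then $E_j\in\mathcal H_j$. We claim that, for large $j$,
$$\mathbf P(E_j\mid\mathcal H_{j-1})\ge\frac1{8K_1j}.\tag{3}$$

Condition also on the raw proposals of level $j$. This fixes the level-$j$ run under the null scenario, which we call the *reference run*. Denote its counts, rounded vector and output by $m$, $v$ and $\varphi$. The scenario and the planting coins remain independent of the conditioning.

If an example with label $i$ is planted with $\xi=v_i$, its coin fails on all $m_i$ entries read by the reference run with probability
$$\Bigl(1-\frac{\varepsilon_j}{p_iv_i}\Bigr)^{m_i}\ge\exp\bigl(-(1+O(\varepsilon_j))\ln j\bigr)\ge\frac1{2j}.\tag{4}$$
Here we used $m_i\varepsilon_j/(p_iv_i)<\ln j$ and $v_i\ge\gamma$. On this event the run equals the reference run, provided that no raw proposal read in the reference run is cancelled. There are four cases.

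(a) The vector $v$ covers $C$. Then the null scenario gives $E_j$.

(b) Some $A\in\mathcal A$ has $\sum_{i\in A}(1-v_i)_+>1$. Then $\varphi_i(x_A)<1-v_i$ for some $i\in A$, and in particular $v_i\le1-\gamma$. Under scenario $(A,i,v_i)$ nothing is cancelled. On the event in (4), the planted example contributes $(\varepsilon_j/v_i)(1-\varphi_i(x_A))>\varepsilon_j$.

(c) Some $i\in\Lambda$ has $v_i\le1-\gamma$, and $\varphi_i>\gamma$ on more than half of $U_i$. These examples have labels other than $i$. The null scenario therefore gives weighted loss at least $\gamma\omega_jN_j/2=\varepsilon_j$.

(d) Some $i\in\Lambda$ has $v_i\le1-\gamma$, and $\varphi_i\le\gamma$ on at least half of $U_i$. At least $N_j/2-n_j=N_j/4$ of these examples are unseen in the reference run. Scenario $(i,v_i)$ replaces one of them with probability at least $1/4$. On the event in (4), the planted example then contributes at least $\varepsilon_j(1-\gamma)/v_i\ge\varepsilon_j$.

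The cases are exhaustive, which proves (3).

*All levels.* By (3) and the conditional Borel–Cantelli lemma, $E_j$ occurs infinitely often almost surely. The true run differs from the level-$j$ run by time $n_j$ with probability at most
$$Mn_j\sum_{h>j}\delta_h=O(\ln j/j^2),$$
which is summable. Since $v_i\le sm_i/(p_in_j)+\gamma$, assertion 3 holds almost surely over the random $\tilde P$ and the run. By Fubini's theorem, it holds almost surely for some fixed $\tilde P$. □

## 5 Conclusions

For admissible problems on countable spaces, with randomized classifiers, the almost-sure value of sample queries is determined by which labels can remain confusable. The VC dimensions enter the upper bound only through lower-order terms. For intervals the optimal proportions come from a fractional vertex cover. For nearest-neighbor classifiers in dimension at least two they are the priors.

The quantity $\mathcal R$ measures the rare worst times of a long run. Our results therefore do not exclude a benefit from complexity-based proportions for the expected loss or at moderate sample sizes. We also make no computational claim for Algorithm CQ.

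Two extensions remain open here. One is the exact constant when the output must be an ordinary classifier, for which Theorem 1 still gives a lower bound. The other is the treatment of uncountable spaces, which requires a measurable version of Lemma 1.

## A Proof of Lemma 1

Let $k$ be the first vector with which the given sequence is consistent. If there is none, choose any model.

For a pattern $C$, define the *rank* of a $k$-consistent sample to be $\infty$ if the sample lies in $\mathcal K(C,k)$. Otherwise its rank is the last ordinal $\alpha$ for which it lies in $\mathcal F_C^\alpha$. A last one exists because limit stages are intersections. By heredity, enlarging a sample cannot raise its rank.

For each $C$ under which the current sample has rank $\alpha_C\ne\infty$, let $T_C$ be the shortest prefix of that rank. Since $T_C\notin\mathcal F_C^{\alpha_C+1}$, there is a least width $N_C$ at which no probe of type $C$ has $T_C\cup Q\in\mathcal F_C^{\alpha_C}$ for all completions $Q$. The same is true at every larger width, because shrinking the sets $U_i$ shrinks the completions. Put
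$$\mathcal S=\{Q:\ Q\text{ is }k\text{-consistent and }T_C\cup Q\in\mathcal F_C^{\alpha_C}\text{ for all these }C\}.$$
This family is hereditary. Let $N$ be the largest $N_C$, or $1$ if there is none.

Along a sequence listing $\Sigma(P)$, the vector $k$ eventually equals $k^*$. From then on the finitely many ranks are nonincreasing, so they stabilize, and so does the model. The final rank for $C$ is $\infty$ exactly when $C$ is persistent.

For finite $Q\subseteq\Sigma(P)$, the sample $T_C\cup Q$ lies in some prefix of rank $\alpha_C$. This gives assertion 1. If $C$ is not persistent, then $N\ge N_C$ rules out a probe of width $N$ with all completions in $\mathcal S$. This gives assertion 2. □

## B Proof of Lemma 2

By heredity, an $i$-critical example stays $i$-critical when other examples are deleted.

1. We may assume $S\in\mathcal S$, since otherwise none of these alarms is raised. At most $V(k)$ examples are mispredicted by $g$ when left out.

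   Suppose that $e=(x,y)$ raises an alarm because $A_{S\setminus\{e\}}(x)$ contains some $i\notin\Lambda(S\setminus\{e\})\cup\{y\}$. Then $e$ is $i$-critical in $S$. The other $i$-critical examples of $S$ remain so in $S\setminus\{e\}$, so there are fewer than $N$ of them. Thus each $i$ accounts for at most $N$ alarms.

   Finally, $(x,y)\in S$ implies $g_S(x)=y$ and $A_S(x)=\{y\}$.

2. Let $e=(x,y)\notin S$, the other case being trivial. Adding $e$ can only shrink the sets of possible labels. The only example that can become $i$-critical is $e$ itself. This requires $i\in A_S(x)\setminus\{y\}$, and then $i\in\Lambda(S)$ because there is no alarm. Hence $\Lambda(S\cup\{e\})\subseteq\Lambda(S)$, and all the new constraints follow from the old ones.

3. For each $i\in\Lambda(S)$, let $U_i$ consist of $N$ $i$-critical examples. For each set $A$ of the pattern, choose $x_A$ with $A_S(x_A)=A$. By heredity all completions of this probe lie in $\mathcal S$. Lemma 1(2) shows that $C(S)$ is persistent.

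   Let $(x,y)\in\Sigma(P)$. Lemma 1(1) gives $y\in A_S(x)$, so $1-\varphi_y^{S,v}(x)\le v_y$. If $(x,y)$ raises no alarm, then every other possible label $i$ has $v_i\ge1$, and $g_S(x)=y$. In that case $\varphi_y^{S,v}(x)=1$. Summing over the support gives (2). □

## C Proofs of Theorems 1 and 2

For Theorem 1(1), choose a persistent $C$ with $\tau(C)=\tau(P)$. Apply Lemma 4 with $\gamma$ so small that $s+\gamma<\tau(C)$. The vector in Lemma 4(3) has $p$-weighted sum $s+\gamma$, so it is never a cover. The loss alternative therefore holds infinitely often. Since $\ln\ln n_j\sim\ln j$, we get $\mathcal R\ge s$. Lemma 4(2) gives $\tau(\tilde P)=\tau(P)$.

For Theorem 1(2), choose a persistent $C$ with $\tau_a(C)=\tau_a(P)$. The set of covers is closed, so $(sa_i/p_i+2\gamma)_i$ is not a cover for small $\gamma$. On the event $m(n)/n\to a$, the vector in Lemma 4(3) is eventually below this one, and so it is not a cover either. Conclude as before.

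For Theorem 2, write $\tau$ for $\tau(P)$ or $\tau_a(P)$, according to the version. Almost surely, all sufficiently late epochs use the final model of Lemma 1. In their rounds, $s\le\tau$ by Lemma 2(3). At a valid step, $v$ still covers the current pattern by Lemma 2(2). Since $p_yv_y=sb_y$, inequality (2) becomes
$$L(\psi_t)\le s\pi_t\le\tau\pi_t.$$

By Lemma 3, a late epoch $h$ has at most $w_h+r_hl_h=o(2^h)$ steps that are not valid. Also, $2^{j-J_j}=o(2^j)$ and $j-J_j\to\infty$. So the output at time $n$ in epoch $j$ averages $(1-o(1))n$ classifiers. The loss is affine in the classifier, and Lemma 3 gives
$$L(\varphi^{(n)})\le\frac{\tau W_j}{(1-o(1))n}\le(\tau+o(1))\frac{u_j}n.$$
Finally, $u_j\sim\ln\ln n$. □

## D Proof of Corollary 1

The words of the finite subsets of $\Sigma(P)$ have bounded length and grow under inclusion. Hence some finite $T\subseteq\Sigma(P)$ has the same word $w$ as the support, and $k_i^*$ is the number of occurrences of $i$ in $w$.

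Every $k^*$-consistent sample containing $T$ has word $w$. Given such a sample, a new point can take two different labels only if it lies between two consecutive runs. Its possible labels are then those of the two runs.

It follows that every set $A$ in a persistent pattern is an edge of $\Gamma$. It also follows that each example in a set $U_i$ is an endpoint of its run in $T\cup B$. There are at most $2|w|$ endpoints, so a persistent pattern has $\Lambda=\emptyset$.

Conversely, take any sample with word $w$. For each edge $A$, choose a rational $x_A$ between two consecutive runs carrying its labels. Adding any completion leaves the word equal to $w$. The family of samples with word $w$ therefore lies in the kernel of $(\emptyset,\Gamma)$, and this pattern is persistent.

For $v\ge0$, the condition $(1-v_i)_++(1-v_h)_+\le1$ is equivalent to $v_i+v_h\ge1$. This proves both formulas.

The fractional vertex cover program has an optimal solution with values in $\{0,\frac12,1\}$ (Nemhauser & Trotter [1974]). Let $I$ and $H$ be the sets on which it equals $0$ and $1$. Then $I$ is independent, $H$ contains the neighbors of $I$, and the cost is $\frac12-\frac12(p(I)-p(H))$. Conversely, any independent set and its set of neighbors define a cover of this form. The last assertion follows. □

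## E Proof of Corollary 2

We show that $([M],\emptyset)$ is persistent. This suffices, because its covers are the vectors $v\ge(1,\dots,1)$, and these cover every pattern.

Let $T$ be any $k^*$-consistent sample, and let $\theta$ be the vector of prototypes of a classifier agreeing with it. It is enough to construct, for each $N$, a probe of width $N$ whose completions are all consistent together with $T$.

For each class $i$ there is a point with exactly two nearest prototypes, one of class $i$ and one of another class. To find it, follow a generic segment from the interior of region $i$ to the interior of another region. Such a segment avoids the points equidistant from three prototypes, which lie in finitely many affine subspaces of codimension two. Nearby points of the same bisector have the same property, and there are infinitely many of them because $d\ge2$.

Choose $N$ such points for each class, all distinct, and call them $x_1,\dots,x_{MN}$. If $x_r$ was chosen for class $i$, let $q$ be its nearest prototype of class $i$ and $q'$ the other nearest prototype. Put
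$$f_r(x,\theta)=|x-q'|^2-|x-q|^2,\qquad G_r=\nabla_\theta f_r(x_r,\theta).$$
The vector $G_r$ has exactly two nonzero blocks, $2(x_r-q)$ and $2(q'-x_r)$, and their sum is $2(q'-q)$. Its direction therefore determines the ordered pair $(q,q')$, then its scale, and then $x_r$. So the unit vectors $e_r=G_r/|G_r|$ are distinct. Choose $\beta>0$ with $(1+\beta)\langle e_r,e_h\rangle<1$ for all $r\ne h$.

The function $f_r$ is affine and nonconstant in $x$. For small $\delta>0$, move $x_r$ by $O(\delta)$ to a point $x_r'$ with $f_r(x_r',\theta)=-\delta|G_r|$. At the configuration $\theta_r=\theta+(1+\beta)\delta e_r$,
$$f_h(x_h',\theta_r)=\delta|G_h|\bigl((1+\beta)\langle e_r,e_h\rangle-1\bigr)+O(\delta^2).$$
For small $\delta$ this is positive when $h=r$ and negative otherwise. The labels of $T$, and the pair of prototypes nearest to each $x_h'$, do not change.

Thus passing from $\theta$ to $\theta_r$ relabels $x_r'$ with the class for which it was chosen, and changes no other label. All the inequalities involved are strict. We may therefore make the points rational and perturb each $\theta_r$ to an allowed configuration.

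Let $U_i$ consist of the points chosen for class $i$, labeled by $\theta$. This is the required probe. Hence $(\mathcal F_C^0)'=\mathcal F_C^0$ for $C=([M],\emptyset)$, and the kernel contains every consistent sample. □
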